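\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\p}{\partial}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Investment with Stopping for a Prescribed Law\\ of Exit Time and Wealth in the Black--Scholes Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manager trades in a Black--Scholes market with nonzero risk premium and chooses a positive exit time within a finite horizon. We prescribe the \textit{joint law} of exit time and exit wealth, and seek the cheapest strategy that produces it. For every attainable law a cheapest strategy exists without randomization. The wealth and portfolio of all cheapest strategies are given by the derivatives of one convex supersolution of a \textit{linear} dual equation. For nondegenerate laws, the joint distribution of exit time, exit wealth and state price density is unique. If the exit wealth has finite mean, the cheapest strategies solve an investment problem with stopping for a concave time-dependent utility. Unless the exit wealth is constant, the law determines this utility almost everywhere, up to an affine map. Consequently the dual transformation describes the optimal strategies of every criterion that depends only on the joint law and strictly prefers more money.

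\vspace{0.2cm}
\noindent{\bf MSC Classification (2020):} 91G10; 60G40; 93E20; 35R35.
\end{abstract}

\section{Introduction}

A manager who invests over a finite horizon decides both how to trade and when to leave. Under expected utility this is a mixed problem of stochastic control and optimal stopping. Karatzas-Wang (2000) reduce it, in complete markets, to a family of pure stopping problems. Jian-Li-Yi (2014) treat a power utility of wealth plus salary. They turn its fully nonlinear variational inequality into a linear one by a dual transformation, and study the exit boundary through it. Guan-Li-Xu-Yi (2017) and Ma-Xing-Zheng (2019) carry the method to further utilities, and Liang-Strub-Wang-Yang (2026) consider general discounting of the time at which a goal is reached. Each of these works finds the best trade-off between time and money for a given expected utility.

When the exit date is fixed, all efficient trade-offs are known at once. Dybvig (1988a) shows that the cheapest payoff with a given law is the one that decreases with the state price density. This is the basis of the quantile method for preferences outside expected utility (see He-Zhou (2011)). Bernard-Chen-Vanduffel (2015) show that such a payoff is optimal for a concave utility, which its law identifies. Elizalde-Sturm (2024) study payments at several fixed dates. With a discretionary date but no portfolio, Xu-Zhou (2013) and Carr-Sturm (2026) work with the law of the stopped price, while Bayraktar-Miller (2019) and Beiglb\"ock-Eder-Elgert-Schmock (2018) prescribe the law of the stopping time.

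Our motivation is a contrast between these two lines of work. The strategy of Jian-Li-Yi (2014) is a stop-loss rule, and stop-loss rules are among the examples of inefficiency in Dybvig (1988b). There is no contradiction, because their manager cares about when she is paid. This raises two questions. Which strategies are efficient once time is part of the outcome? Does the dual transformation produce all of them?

There are three difficulties. Firstly, rearrangement no longer settles the matter: wealth can decrease with the state price density at every date and still be inefficient (see the example in Section 5). Secondly, a prescribed law comes with no utility, so the dual equation has no obstacle to start from. Thirdly, compactness yields only randomized stopping times.

We work in the Black--Scholes market with nonzero risk premium and with exit times in $(0,T]$, and prove the following.
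\begin{itemize}
\item Every attainable joint law of exit time and wealth has a cheapest strategy in the Brownian filtration (Theorem \ref{t:exist}). One convex supersolution of the linear dual equation gives the wealth and portfolio of all its cheapest strategies (Theorems \ref{t:dual} and \ref{t:feed}). No density or moment is assumed.
\item If the wealth still to be paid is never constant, the joint law of exit time, exit wealth and state price density is unique (Theorem \ref{t:uniq}). If in addition early exits pay extreme amounts, the exit time is the hitting time of two Borel boundaries (Theorem \ref{t:fb}).
\item If the exit wealth has finite mean, efficiency is equivalent to optimality for a normalized concave utility. If the exit wealth is also nonconstant, that utility is unique almost everywhere under the law, up to an affine map (Theorem \ref{t:util}).
\item Optimal strategies of strictly monotone law-invariant criteria are efficient. They exist if the criterion is upper semicontinuous and there is a lock-up period (Theorem \ref{t:gen}).
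\end{itemize}

Our relaxed problem is a causal transport problem in the sense of Lassalle (2013). Duality for such problems is studied by Acciaio-Backhoff-Zalashko (2020), and dual attainment in discrete time by Kr\v sek-Pammer (2024). The use of normalized value functions to attain a dual problem appears, for Skorokhod embeddings, in Ghoussoub-Kim-Palmer (2019). Other borrowed arguments are credited where they are used.

Section 2 sets up the model. Section 3 relaxes the stopping time and then removes the randomization. Section 4 constructs the dual function, and Section 5 derives the feedback formulas and uniqueness. Section 6 treats the free boundaries. Section 7 returns to the manager's preferences, and Section 8 concludes.

\section{Model Formulation}

\subsection{The manager's problem}

There are a bank account with rate $r\ge0$ and $n$ risky assets with constant excess returns $\mu\neq0$ and constant invertible volatility matrix $\sigma$. They are driven by an $n$-dimensional Brownian motion $W$ with augmented filtration $\{\F_t\}$. Money is measured in units of the bank account, so wealth satisfies
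\begin{equation}\label{wealth}
dX_t=\pi_t'(\mu\,dt+\sigma\,dW_t),\qquad X_0=x_0 .
\end{equation}
A \textit{strategy} is a triple $(x_0,\pi,\tau)$. Here $\tau$ is a stopping time with $0<\tau\le T$, and $\pi$ is progressively measurable, vanishes after $\tau$, satisfies $\int_0^T|\pi_t|^2dt<\infty$ and keeps $X\ge0$. By the zero-one law, the condition $\tau>0$ only excludes leaving at once. The \textit{exit law} of the strategy is the law of $(\tau,X_\tau)$. Put
\begin{equation}\label{Y}
\Sigma=\sigma\sigma',\quad \theta=\sigma^{-1}\mu,\quad a=|\theta|,\quad B=\theta'W/a,\quad Y_t=e^{-aB_t-a^2t/2}.
\end{equation}
Then $YX$ is a nonnegative local martingale, so $\E[Y_\tau X_\tau]\le x_0$. Conversely, an $\F_\tau$-measurable $\xi\ge0$ can be replicated from the capital $\E[Y_\tau\xi]$ when this is finite.

Given $x_0$ and a criterion $\Phi$, the manager solves
\begin{equation}\label{orig}
\max_{\pi,\tau}\ \Phi\big(\mathrm{Law}(\tau,X_\tau)\big).
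\end{equation}
In Jian-Li-Yi (2014), $\Phi$ is the mean of $e^{-r\tau}(e^{r\tau}X_\tau+K)^\gamma/\gamma$, with $K>0$ and $0<\gamma<1$. To treat all criteria together, we define the \textit{price} of a law $m$ on $(0,T]\times[0,\infty)$ by
\begin{equation}\label{price}
C(m)=\inf\{x_0:\ \text{some strategy }(x_0,\pi,\tau)\text{ has exit law }m\}.
\end{equation}
A strategy with exit law $m$ is \textit{efficient} if $x_0=C(m)$.

For $(\tau,\xi)$ with law $m$, let $T_m=\operatorname{ess\,sup}\tau$ and $I=\{t>0:\P(\tau\ge t)>0\}$. Thus $I$ is $(0,T_m)$ or $(0,T_m]$, and $\tau\in I$ a.s. We fix $s_j\in I$ increasing to $T_m$, with $s_j=T_m$ if $T_m\in I$. We call $m$ \textit{nondegenerate} if, for each $t<T_m$, $\xi$ is not a.s.\ constant on $\{\tau>t\}$.

\subsection{HJB equation}

For $\Phi=\E U(\tau,X_\tau)$, the dual transformation formally turns the HJB equation into
\[
\min\Big\{-\p_tv-\frac{a^2}{2}y^2\p_{yy}v,\ v-\tilde U\Big\}=0,\qquad \tilde U(t,y)=\sup_{x\ge0}\{U(t,x)-xy\}.
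\]
Problem \eqref{price} has no obstacle, so we keep only the differential inequality, in integrated form. A \textit{dual function} is a Borel function $v:I\times(0,\infty)\to\mathbb R$, convex and nonincreasing in $y$, such that
\begin{equation}\label{super}
v(s,y)\ge\E\,v(t,yY_{t-s}),\qquad s<t\ \text{in } I .
\end{equation}
By Jensen's inequality it is nonincreasing in $t$.

\section{Relaxing the stopping time}

A \textit{plan} consists of a filtration $\{\G_t\}$ satisfying the usual conditions on some probability space, a $\{\G_t\}$-Brownian motion $B$, a stopping time $\tau\in[0,T]$ and a $\G_\tau$-measurable $\xi\in[0,\infty)$. Its cost is $\E[Y_\tau\xi]$, with $Y$ built from $B$ as in \eqref{Y}. For a law $m$ on $Q=[0,T]\times[0,\infty)$, let $c(m)$ be the infimum of the costs of plans with $(\tau,\xi)\sim m$.

\begin{thm}\label{t:exist}
For every law $m$ on $(0,T]\times[0,\infty)$ we have $C(m)=c(m)\le\int x\,dm$. If $C(m)<\infty$, there is an efficient strategy with exit law $m$.
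\end{thm}

The proof rests on two lemmas. The first is the usual compactness of randomized stopping times (see Baxter-Chacon (1977)).

\begin{lem}\label{l:comp}
The function $c$ is convex and weakly lower semicontinuous, and its infimum is attained when finite.
\end{lem}

\pf Two plans can be mixed by a coin tossed at time $0$, so $c$ is convex. Let $m_k\to m$ weakly, and take plans $(B^k,\tau^k,\xi^k)$ with laws $m_k$ and costs at most $c(m_k)+1/k$. They are tight on $C[0,T]\times Q$. Let $(B,\tau,\xi)$ be a limit in law along a subsequence realizing $\liminf c(m_k)$.

Put $R_s=(B_{\cdot\wedge s},(1,\tau,\xi)1_{\{\tau\le s\}})$. If $\P(\tau=s)=0$, the independence of $R_s$ and $(B_t-B_s)_{t\ge s}$ passes to the limit. Such $s$ are dense, so $B$ is a Brownian motion for the usual augmentation of $\{\sigma(R_s)\}$. Hence the limit is a plan with law $m$. Since $Y_\tau\xi$ is a nonnegative continuous function of $(B,\tau,\xi)$, its cost is at most $\liminf c(m_k)$. Taking $m_k=m$ gives attainment. \qed

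Beiglb\"ock-Nutz-Stebegg (2022) approximate randomized stopping times by drawing the randomness from the path. We need to preserve a joint law exactly.

\begin{lem}\label{l:pure}
For every plan with $\tau>0$ there are a stopping time $\tau^*$ of the augmented filtration of $B$, and a variable $\xi^*$ known at $\tau^*$ in that filtration, such that $(\tau^*,B_{\tau^*},\xi^*)$ and $(\tau,B_\tau,\xi)$ have the same law.
\end{lem}

\pf Let $t_j=2^{-j}T$. For each $j\ge1$ with $\P(\tau>t_j)>0$ we build a rule $(\tau_j,\xi_j)$ from $B$ alone. Write $\P_j=\P(\,\cdot\,|\tau>t_j)$ and $\omega^j=(B_t)_{t\ge t_j}$.

For rational $q\in(t_j,T)$, let $A_q$ be a Borel version of $\P_j(\tau\le q\,|\,\omega^j_{\cdot\wedge q})$, and let $A_T=1$. For $u=(u_1,u_2)\in(0,1)^2$, put $\tau_j=\inf\{q:A_q\ge u_1\}$. Let $\xi_j$ be the $u_2$-quantile of the conditional $\P_j$-law of $\xi$ given $(\tau,\omega^j_{\cdot\wedge\tau})$, evaluated at $(\tau_j,\omega^j_{\cdot\wedge\tau_j})$. The increments of $B$ after $q$ are independent of $\G_q$, and those after $\tau$ are independent of $\G_\tau$. Therefore:

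\smallskip
$(*)$ If $\omega^j$ has its $\P_j$-law and $u$ is uniform and independent of it, then $(\omega^j,\tau_j,\xi_j)$ has the $\P_j$-law of $(\omega^j,\tau,\xi)$.
\smallskip

Under $\P_j$ the pair $(B_{t_{j+1}},B_{t_j})$ has a density. Evaluate the conditional distribution function of $B_{t_{j+1}}$ given $B_{t_j}$ at $B_{t_{j+1}}$, and split its binary digits in two. This gives a function $u^j$ of the pair which, under $\P_j$, is uniform on $(0,1)^2$ and independent of $B_{t_j}$. Rule $j$ uses $u=u^j$, so $\tau_j$ is a stopping time of $B$. We say that rule $j$ \textit{fires} if $\tau_j\in(t_j,t_{j-1}]$. If $\P(\tau>t_j)=0$, it never fires.

Let $(\tau^k,\xi^k)$ equal $(\tau,\xi)$ on $\{\tau\le t_k\}$. Otherwise let it be given by the first of the rules $k,k-1,\dots,1$ that fires. We claim, for $j\le k$, that $(B_{t_{j+1}},B_{t_j})$ has the same subprobability law on $\{\tau^k>t_j\}$ as on $\{\tau>t_j\}$. This is clear for $j=k$. If it holds for $j$, then $(*)$ applies conditionally on $\{\tau^k>t_j\}$. That gives the claim for $j-1$. It also shows that the laws of $(\tau^k,B_{\tau^k},\xi^k)$ and $(\tau,B_\tau,\xi)$ agree over $(t_j,t_{j-1}]$. So these two laws are equal.

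If one of the rules $i+1,\dots,k$ fires, then $\tau^k\le t_i$. Letting $k\to\infty$, we find that some rule $j>i$ fires with probability at most $\P(\tau\le t_i)$, which tends to $0$. Hence only finitely many rules fire. Let $(\tau^*,\xi^*)$ be given by the earliest one. It is defined and equal to $(\tau^k,\xi^k)$ outside an event of probability at most $2\P(\tau\le t_k)$, so it has the required law. \qed

\noindent{\bf Proof of Theorem \ref{t:exist}:} A strategy is a plan of cost at most $x_0$, so $c\le C$. Taking $(\tau,\xi)$ $\G_0$-measurable gives $c(m)\le\int x\,dm$. If $c(m)<\infty$, apply Lemma \ref{l:pure} to a cheapest plan. The resulting pair is a functional of $B$ with cost $c(m)$, and it can be replicated in the market. \qed

\section{Dual transformation}

In this section and the next, $m$ is a law on $(0,T]\times[0,\infty)$ with $x_0=C(m)<\infty$. For a dual function $v$ we put
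\begin{equation}\label{U}
U(t,x)=\inf_{y>0}\{v(t,y)+xy\}\quad(t\in I),\qquad U(t,x)=-\infty\quad(t\in(0,T]\setminus I).
\end{equation}
This function is Borel, concave and nondecreasing in $x$, and nonincreasing in $t$.

\begin{thm}\label{t:dual}
With $\nu$ ranging over the stopping times of $B$ in $[0,T]$,
\begin{equation}\label{formula}
C(m)=\sup_{f\in C_b(Q)}\Big\{\int f\,dm-\sup_\nu\E\tilde f(\nu,Y_\nu)\Big\}.
\end{equation}
Moreover, there is a dual function $v$ with the following property. For every efficient strategy with exit law $m$ there is a continuous local martingale $N$, with $N_0=x_0$, such that a.s.
\begin{equation}\label{contact}
N_t=U(t,X_t)=v(t,Y_t)+Y_tX_t\qquad\text{for all }t\in(0,\tau].
\end{equation}
\end{thm}

\pf \textit{Step 1: approximate dual functions.} Extend $c$ by $+\infty$ to the finite signed measures on $Q$, paired with $C_b(Q)$. By Lemma \ref{l:comp} and the Fenchel--Moreau theorem,
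\[
c(m)=\sup_f\Big\{\int f\,dm-c^*(f)\Big\},\qquad c^*(f)=\sup_{\rm plans}\E[f(\tau,\xi)-Y_\tau\xi].
\]
The function $\tilde f$ is bounded, continuous, and convex and nonincreasing in $y$. So is
\[
v^f(t,y)=\sup_{\nu\le T-t}\E\tilde f(t+\nu,yY_\nu).
\]
By dynamic programming (see Peskir-Shiryaev (2006)), $v^f\ge\tilde f$ and $v^f$ satisfies \eqref{super} on $[0,T]$. Hence, for $\lambda>0$, $v^f(t,\lambda Y_t)$ is a bounded continuous supermartingale in the filtration of any plan. This gives $c^*(f)\le v^f(0,1)$. Paying at $\nu$ the least maximizer in the definition of $\tilde f$ gives the reverse inequality. So \eqref{formula} holds.

Subtracting constants, we obtain $f_k\in C_b(Q)$ and $v_k=v^{f_k}$ with
\begin{equation}\label{fk}
v_k(0,1)=0,\qquad f_k(t,x)\le v_k(t,y)+xy,\qquad x_0-\frac1k\le\int f_k\,dm\le x_0 .
\end{equation}
By monotonicity, $v_k(t,y)\le0$ for $y\ge1$.

\textit{Step 2: an inequality along efficient strategies.} For an efficient strategy with exit law $m$ we have $x_0=c(m)\le\E[Y_\tau X_\tau]\le x_0$, so $YX$ is a martingale on $[0,\tau]$. Let $N^k_t=\E[f_k(\tau,X_\tau)|\F_t]$. For a stopping time $\rho\le\tau$ and rational $\lambda>0$,
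\[
v_k(\rho,\lambda Y_\rho)\ge\E[f_k(\tau,X_\tau)-\lambda Y_\tau X_\tau|\F_\rho]=N^k_\rho-\lambda Y_\rho X_\rho .
\]
By continuity in $\lambda$, a.s.
\begin{equation}\label{Nk}
N^k_\rho\le v_k(\rho,y)+yX_\rho\qquad\text{for all }y>0 .
\end{equation}
For integers $j>x_0$ let $\rho_j=\tau\wedge s_j\wedge\inf\{t:X_t\ge j\}$. Then $\rho_j>0$, and a.s.\ $\rho_j=\tau$ for all large $j$.

\textit{Step 3: compactness.} Use one efficient strategy, which exists by Theorem \ref{t:exist}. Given $t\in I$, choose $j$ with $p=\P(\rho_j\ge t)>0$. For $y\ge1$, the function $v_k(\cdot,y)$ is nonpositive and nonincreasing, so \eqref{Nk} yields
\[
p\,v_k(t,y)\ge\E v_k(\rho_j,y)\ge-1-jy .
\]
By monotonicity there is therefore a constant $L_t$ with
\begin{equation}\label{lower}
v_k(s,y)\ge-L_t(1+y)\qquad\text{for all }k,\ s\le t,\ y>0 .
\end{equation}
An upper bound follows from $0\ge\E v_k(t,Y_t)\ge v_k(t,y)\P(Y_t\le y)-2L_t$.

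Apply Helly's theorem in $t$ for each rational $y$, and use convexity in $y$. A subsequence of $v_k$ then converges at \textit{every} point of $I\times(0,\infty)$ to a finite function $v$. By \eqref{lower} and Fatou's lemma, $v$ is a dual function. In the same way, for $\lambda>0$ and stopping times $0<\rho\le\nu\le s_j$ in the filtration of any plan,
\begin{equation}\label{opt}
v(\rho,\lambda Y_\rho)\ge\E[v(\nu,\lambda Y_\nu)|\G_\rho],\qquad \E v(\nu,Y_\nu)\le0 .
\end{equation}

\textit{Step 4: contact.} Take any efficient strategy with exit law $m$, and a stopping time $0<\rho\le\rho_j$. By \eqref{Nk}, $N^k_\rho\le j$ and $\limsup_kN^k_\rho\le U(\rho,X_\rho)$. Fatou's lemma and \eqref{opt} give
\[
x_0\le\E U(\rho,X_\rho)\le\E[v(\rho,Y_\rho)+Y_\rho X_\rho]\le x_0 .
\]
Thus $U(\rho,X_\rho)=v(\rho,Y_\rho)+Y_\rho X_\rho$, with mean $x_0$. Apply this to the time equal to $\rho$ on $A\in\F_\rho$ and to $\rho_j$ off $A$. We get $U(\rho,X_\rho)=\E[U(\rho_j,X_{\rho_j})|\F_\rho]$. The continuous martingales $\E[U(\rho_j,X_{\rho_j})|\F_t]$ are therefore consistent in $j$, and they define $N$. The optional section theorem gives \eqref{contact} for all $t$ simultaneously. \qed

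\section{The optimal strategies of Problem \eqref{price}}

Let $v$ and $U$ be as constructed above, and let $w(t,y)$ be minus the left derivative of $v$ in $y$.

\begin{thm}\label{t:feed}
Every efficient strategy with exit law $m$ satisfies
\begin{align}
X_t&=-\p_yv(t,Y_t)&&\text{a.s.\ on }\{t\le\tau\},\text{ for each }t\in I,\label{X}\\
\pi_t&=\Sigma^{-1}\mu\,Y_t\,\p_{yy}v(t,Y_t)&&\text{for a.e.\ }(t,\omega)\text{ with }t<\tau,\label{pi}\\
U(t,X_t)&=x_0+\int_0^tY_s\pi_s'\sigma\,dW_s&&\text{a.s., for all }t\in(0,\tau].\label{N}
\end{align}
Here $\p_{yy}v=-\p_yw$ is the pointwise derivative, which exists for a.e.\ $y$.
\end{thm}

For $\lambda>0$ and $0<t\le\tau$, put $\Delta^\lambda_t=v(t,\lambda Y_t)+\lambda Y_tX_t-N_t$. By \eqref{contact}, $\Delta^\lambda\ge0$ and $\Delta^1=0$.

\begin{lem}\label{l:riem}
Let $0<q_0<q_1$ be rational. Consider the event that $q_1\le\tau$ and $\Delta^\lambda_q=0$ for all rational $q\in[q_0,q_1]$. On this event, $N-\lambda\int Y\pi'\sigma\,dW$ is a.s.\ constant on $[q_0,q_1]$.
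\end{lem}

\pf For rational $s<t$ in the interval,
\[
N_s-\lambda Y_sX_s=v(s,\lambda Y_s)\ge v(t,\lambda Y_s)\ge N_t-\lambda Y_sX_t ,
\]
that is, $N_t-N_s\le\lambda Y_s(X_t-X_s)$. Summing over fine partitions shows that $N-\lambda\int Y\,dX$ is nonincreasing on the interval. Its quadratic variation vanishes there, so its local martingale part is constant. \qed

\noindent{\bf Proof of Theorem \ref{t:feed}:} By \eqref{contact}, $-X_t$ is a subgradient of $v(t,\cdot)$ at $Y_t$. Since $Y_t$ has a density, \eqref{X} follows. Lemma \ref{l:riem} with $\lambda=1$ and continuity give \eqref{N}.

For a.e.\ $t\in I$ we have $\P(\tau=t)=0$ and, a.s., $\delta^{-1}\int_{t-\delta}^t|\pi_s-\pi_t|^2ds\to0$ as $\delta\downarrow0$. Fix such a $t$. As $\F_t=\F_{t-}$, there are $\F_{t-\delta}$-measurable $p_\delta\to\pi_t$ in probability. Then
\[
X_t-X_{t-\delta}=p_\delta'\sigma(W_t-W_{t-\delta})+o_\P(\sqrt\delta).
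\]
Let $\hat W$ agree with $W$ up to $t-\delta$ and have independent increments afterwards. Let hats denote the same functionals of $\hat W$, and put $Z=(W_t-\hat W_t)/\sqrt\delta$. Subtracting the two expansions,
\[
(X_t-\hat X_t)/\sqrt\delta=\pi_t'\sigma Z+o_\P(1).
\]
Also $\P(\tau>t\ge\hat\tau)\le\P(t-\delta<\tau\le t)\to0$, and $w(t,\cdot)$ is a.s.\ differentiable at $Y_t$. By \eqref{X}, on $\{\tau>t\}$ the left side equals $Y_t\p_{yy}v(t,Y_t)\theta'Z+o_\P(1)$. Given $W$, the vector $Z$ is Gaussian with identity covariance. Hence $\sigma'\pi_t=Y_t\p_{yy}v(t,Y_t)\theta$ on $\{\tau>t\}$, which is \eqref{pi}. \qed

Thus all efficient strategies with a given exit law trade in the same way while they are active. We turn to their exits.

\begin{thm}\label{t:uniq}
If $m$ is nondegenerate, the law of $(\tau,Y_\tau,X_\tau)$ is the same for all efficient strategies with exit law $m$.
\end{thm}

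Let $\K$ be the set of $(t,x)\in I\times[0,\infty)$ for which the infimum in \eqref{U} has more than one minimizer. The minimizers form an interval, so $\K$ can be described with rational $y$ and is Borel. Outside $\K$, the pair $(\tau,X_\tau)$ determines $Y_\tau$. The next two lemmas show that in $\K$ the manager must stop.

\begin{lem}\label{l:move}
If $m$ is nondegenerate, then a.s.\ $X$ is not constant on any subinterval of $(0,\tau)$.
\end{lem}

\pf We first show that $v(s,y)>v(t,y)$ for $0<s<t<T_m$. Otherwise \eqref{super} gives equality in Jensen's inequality, so $v(t,\cdot)$ is affine, say with slope $-\kappa$. Then $X_t=\kappa$ on $\{\tau>t\}$, and $U(t,x)=-\infty$ for $x<\kappa$. On $\{\tau>t\}$ we have $U(t,X_\tau)\ge U(\tau,X_\tau)>-\infty$, so $X_\tau\ge\kappa$. The martingale property of $YX$ forces $X_\tau=\kappa$ there, against nondegeneracy.

If $X$ is constant on a rational interval $[s,t]\subset(0,\tau)$, then so is $N$, by \eqref{N}. Then $v(t,Y_s)\ge N_t-Y_sX_t=N_s-Y_sX_s=v(s,Y_s)$, a contradiction. \qed

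\begin{lem}\label{l:kink}
If $m$ is nondegenerate, then a.s.\ $(t,X_t)\notin\K$ for all $t\in(0,\tau)$.
\end{lem}

\pf By \eqref{contact}, $Y_t$ is a minimizer for $(t,X_t)$. So $(t,X_t)\in\K$ implies $\Delta_t^\lambda=0$ for some rational $\lambda\ne1$. If the lemma fails, the optional section theorem gives such a $\lambda$, an index $j$ and a stopping time $0<\rho\le\rho_j$ for which $A=\{\rho<\rho_j,\ \Delta_\rho^\lambda=0\}$ has positive probability.

By \eqref{opt}, $\E[\Delta^\lambda_\nu|\F_\rho]\le\Delta^\lambda_\rho$ whenever $\rho\le\nu\le\rho_j$. Since $\Delta^\lambda\ge0$, on $A$ it vanishes at all rational times in $[\rho,\rho_j]$. Lemma \ref{l:riem} and \eqref{N} show that $(1-\lambda)\int Y\pi'\sigma\,dW$ is constant there. Hence $X$ is constant there, contrary to Lemma \ref{l:move}. \qed

\noindent{\bf Proof of Theorem \ref{t:uniq}:} Define
\[
\bar X_t=\liminf_{q\uparrow t,\ q\in\mathbb Q}w(q,Y_q),\qquad H_s=\inf\{t\in I:\ t>s,\ (t,\bar X_t)\in\K\},
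\]
where $q<t$ and $\inf\emptyset=\infty$. These objects do not depend on the strategy, and $H_s$ is a functional of $s$ and $(Y_t)_{t\ge s}$. By \eqref{X} and continuity, $X=\bar X$ on $(0,\tau]$.

By Lemma \ref{l:kink}, if $(\tau,X_\tau)\in\K$, then $H_0=\tau$. Otherwise $H_0=H_\tau$ and $Y_\tau=J(\tau,X_\tau)$, where $J$ denotes the unique minimizer in \eqref{U}. For bounded Borel $\varphi$, define the universally measurable function
\[
h(s,y)=\E[\varphi(H_s,Y_{H_s});\,H_s<\infty\,|\,Y_s=y].
\]
The strong Markov property at $\tau$ gives
\[
h(0,1)=\E[\varphi(\tau,Y_\tau);(\tau,X_\tau)\in\K]+\E[h(\tau,Y_\tau);(\tau,X_\tau)\notin\K].
\]
Therefore
\[
\E\varphi(\tau,Y_\tau)=h(0,1)+\int_{\K^c}(\varphi-h)(t,J(t,x))\,m(dt,dx),
\]
which does not depend on the strategy. Finally, given $\tau=t$, the pair $(Y_\tau,-X_\tau)$ lies in the graph of the subdifferential of $v(t,\cdot)$. Its conditional law is thus the monotone coupling of two marginals that are now determined. \qed

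\noindent{\bf Remark:} Nondegeneracy cannot be dropped: if $X_\tau\equiv1$, every exit rule is efficient. Nor need $\tau$ itself be unique. For $U=1+\log x-a^2t/2$, every strategy satisfies $U(\tau,X_\tau)\le aB_\tau+Y_\tau X_\tau$, with equality for $X=1/Y$. So $X=1/Y$ is efficient with any exit rule. This $U$ is horizon-unbiased in the sense of Henderson-Hobson (2007).

\medskip
\noindent{\bf Example:} Fix $0<t_1<T$, $0<y_1<y_2$ and $\kappa\in[1/y_2,1/y_1]$. Leave at $t_1$ with wealth $\kappa$ if $Y_{t_1}\in[y_1,y_2]$, and otherwise at $T$ with wealth $1/Y_T$. Until exit, the replicating wealth is a nonincreasing function of $Y_t$ at each date.

Suppose this strategy is efficient. By \eqref{X}, $v(t_1,y)+\log y$ equals a constant $\alpha_1$ for $y<y_1$ and a constant $\alpha_2$ for $y>y_2$, where $\alpha_2-\alpha_1=\log(y_2/y_1)-\kappa(y_2-y_1)$. Also $v(T,y)+\log y$ is a constant $\alpha$. By \eqref{contact} and \eqref{N}, $dv(t,Y_t)=-X_tdY_t=a\,dB_t$ after $t_1$. So $\alpha_i=\alpha+a^2(T-t_1)/2$ for both $i$, and
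\[
\kappa=\frac{\log(y_2/y_1)}{y_2-y_1}.
\]
For every other $\kappa$, the strategy passes Dybvig's test at each date but is inefficient.

\section{The free boundaries of Problem \eqref{price}}

Let $(\tau,\xi)\sim m$, with $m$ nondegenerate. For $t<T_m$, let $\ell(t)<u(t)$ be the essential infimum and supremum of $\xi$ on $\{\tau>t\}$. An exit before $T_m$ is \textit{lower} if $\xi\le\ell(\tau)$ and \textit{upper} if $\xi\ge u(\tau)$. We say that $m$ has \textit{extreme exits} if a.s.\ every exit before $T_m$ is of one of these kinds. Let $G_-(t)$ and $G_+(t)$ be the probabilities of a lower and of an upper exit by time $t<T_m$.

\begin{thm}\label{t:fb}
Let $m$ be nondegenerate with extreme exits and $C(m)<\infty$. Then its efficient strategy is unique, and there are Borel functions $b_\pm:(0,T_m)\to[-\infty,\infty]$ such that a.s.
\begin{equation}\label{hit}
\tau=\inf\{t\in(0,T_m):B_t\notin(b_-(t),b_+(t))\}\wedge T_m .
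\end{equation}
This exit time depends on $m$ only through $T_m$ and $G_\pm$. If $q_t$ and $y_t$ are the quantile functions of $\xi$ and of $Y_\tau$ given $\tau=t$, then
\begin{equation}\label{quant}
C(m)=\int\!\!\int_0^1q_t(p)\,y_t(1-p)\,dp\ \P(\tau\in dt).
\end{equation}
\end{thm}

For $\tau\equiv T$, \eqref{quant} is Dybvig's formula. Finding $b_\pm$ from $G_\pm$ is an inverse first-passage problem. See Anulova (1980), Chen-Cheng-Chadam-Saunders (2011) and Ekstr\"om-Janson (2016), and Mercer (2025) for an asymmetric two-sided version. We prove the facts about it that we need.

Consider a stopping time $0<\tau\le T_m$ whose exits before $T_m$ are labelled lower or upper. Call it \textit{separated} by $b_\pm$ if, a.s., $b_-(t)\le B_t\le b_+(t)$ for all $t\in(0,\tau)$, with $B_\tau\le b_-(\tau)$ at lower exits and $B_\tau\ge b_+(\tau)$ at upper exits.

\begin{lem}\label{l:sep}
A separated time satisfies \eqref{hit}. Two separated times with the same $G_\pm$ are a.s.\ equal.
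\end{lem}

\pf The time $\tau$ lies between the exit times from the open and the closed intervals. To compare these we add a small drift, as in Beiglb\"ock-Eder-Elgert-Schmock (2018):
\[
\P(\exists s\in(0,t]:B_s\ge b_+(s))\le\P(\exists s\in(0,t]:B_s+\varepsilon s>b_+(s)).
\]
By Girsanov's theorem, the right side tends to $\P(\exists s\in(0,t]:B_s>b_+(s))$ as $\varepsilon\downarrow0$. So the weak and strict passage times of $b_+$ agree a.s. The same holds for $b_-$, and \eqref{hit} follows.

For $t<T_m$ let $F(t,z)=G_-(t)+\P(\tau>t,B_t\le z)$, so that $G_-\le F\le1-G_+$. Define
\[
M_-(dt,dz)=\P(\tau\in dt,\text{ lower},B_\tau>z)\,dz,\qquad M_+(dt,dz)=\P(\tau\in dt,\text{ upper},B_\tau<z)\,dz .
\]
By separation, $F=G_-$ holds $M_-$-a.e., and $F=1-G_+$ holds $M_+$-a.e. Let $p_\varepsilon$ be the Gaussian kernel of variance $\varepsilon$, and let $F_\varepsilon=p_\varepsilon*F$ in the variable $z$. It\^o's formula for $\int_{-\infty}^{z-B_{t\wedge\tau}}p_\varepsilon$ gives
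\[
dF_\varepsilon=\tfrac12\p_{zz}F_\varepsilon\,dt+p_\varepsilon*(M_--M_+).
\]
Let hats refer to the second time. Put $D=F-\hat F$, $D_\varepsilon=p_\varepsilon*D$ and $M=M_--M_+-\hat M_-+\hat M_+$. Since $F$ and $\hat F$ lie between the same bounds, the measure $D\,dM$ is nonpositive.

We have $D_\varepsilon(t,z)^2\le2\int_{(0,t]}D_\varepsilon\,dD_\varepsilon$. Multiply by $\chi(z)=1/\cosh z$, integrate by parts and use $\chi''\le\chi$:
\[
\int\chi D_\varepsilon(t,z)^2dz\le\frac12\int_0^t\!\!\int\chi D_\varepsilon^2\,dz\,ds+2\int_{(0,t]\times\mathbb R}p_\varepsilon*(\chi D_\varepsilon)\,dM .
\]
Here $D(s,\cdot)$ is bounded and continuous for $s>0$, $p_\varepsilon*\chi$ is bounded by a multiple of $\chi$ for $\varepsilon\le1$, and $\int\chi\,d|M|<\infty$. So the last term tends to $2\int\chi D\,dM\le0$. Gronwall's lemma gives $D=0$.

By It\^o's formula, the measures $\P(\tau>t,B_t\in\cdot)$ determine the law of $(\tau,B_\tau)$. Hence $(\hat\tau,B_{\hat\tau})$ has this law as well. By \eqref{hit}, $\hat\tau\ge\tau$, and equality in law gives $\hat\tau=\tau$. \qed

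\noindent{\bf Proof of Theorem \ref{t:fb}:} Take an efficient strategy. We claim that a.s.\ $\ell(t)<X_t<u(t)$ for all $t\in(0,\tau)$. Since $\ell$ is nondecreasing, a.s.\ $X_\tau\ge\ell(t)$ for all $t<\tau$. Suppose $X_\rho\le\ell(\rho)$ at a stopping time $\rho\in(0,\tau)$. Then $X_\tau\ge X_\rho$, and the martingale property of $YX$ makes $X$ constant on $[\rho,\tau]$. By Lemma \ref{l:move} this has probability zero. The section theorem gives the lower inequality, and the upper one is proved in the same way.

Put
\[
h_+(t)=\sup\{y:w(t,y)>\ell(t)\},\qquad h_-(t)=\inf\{y:w(t,y)<u(t)\},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. By \eqref{contact}, for $0<t\le\tau$ we have $w(t,y)\ge X_t$ if $y\le Y_t$, and $w(t,y)\le X_t$ if $y>Y_t$. Hence $h_-(t)\le Y_t\le h_+(t)$ before $\tau$. Also $Y_\tau\ge h_+(\tau)$ at lower exits and $Y_\tau\le h_-(\tau)$ at upper exits. So $\tau$ is separated by $b_\mp=-(\log h_\pm+a^2t/2)/a$.

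Lemma \ref{l:sep} gives the assertions on $\tau$, and \eqref{pi} gives uniqueness of $\pi$. Formula \eqref{quant} is $\E[Y_\tau X_\tau]$, computed with the monotone coupling in the proof of Theorem \ref{t:uniq}. \qed

As an application we price a continuum of deadlines. A single deadline is the problem of Kulldorff (1993) and Browne (1999).

\begin{thm}\label{t:goal}
Let $G:[0,T]\to[0,1)$ be nondecreasing and right-continuous, with $G(0)=0$ and $G(t)<G(T)$ for $t<T$. Require the nominal wealth $e^{rt}X_t$ to reach $1$ by each date $t$ with probability at least $G(t)$. The least capital that does so is $\E[e^{-r\nu}Y_\nu;\nu\le T]$, where $\nu=\inf\{t\in(0,T]:B_t\ge b(t)\}$ for a Borel boundary $b$ with $\P(\nu\le t)=G(t)$.
\end{thm}

\pf Let $S$ have distribution function $G$ on $[0,T]$, and equal $\infty$ otherwise. The law $m$ of $(S\wedge T,e^{-rS}1_{\{S\le T\}})$ is nondegenerate, and all its exits before $T$ are upper. Its efficient exit time is therefore separated with $b_-=-\infty$, and by \eqref{X} the payment at $T$ is made above a threshold in $B_T$. This defines $b$. The efficient strategy meets the requirement with the stated capital.

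Conversely, let a strategy meet the requirement, and let $H$ be the time at which it reaches the goal. Quantile coupling gives a copy $S\ge H$ that is a function of $H$ and of an independent uniform variable, which we place in $\G_0$. This yields a plan with law $m$. Since $S$ is known at time $H$, its cost is $\E[e^{-rS}Y_H;S\le T]\le\E[Y_HX_H;H\le T]\le x_0$. \qed

\section{The original problem \eqref{orig}}

A \textit{utility} is a Borel function $U:(0,T]\times[0,\infty)\to[-\infty,\infty)$ that is nondecreasing in wealth. An expectation is $-\infty$ if its negative part is not integrable.

\begin{thm}\label{t:util}
Let $(x_0,\pi,\tau)$ be a strategy with exit law $m$ and $\E X_\tau<\infty$.
\begin{itemize}
\item[(1)] It is efficient if and only if there is a utility $U$, concave in wealth and nonincreasing in time, such that
\begin{equation}\label{rat}
\E U(\tau,X_\tau)=x_0,\qquad \E U(\hat\tau,\hat X_{\hat\tau})\le\hat x_0\quad\text{for every strategy }(\hat x_0,\hat\pi,\hat\tau).
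\end{equation}
One may take the function \eqref{U}, which is given along the strategy by \eqref{N}.
\item[(2)] Suppose it is efficient and $X_\tau$ is not a.s.\ constant. If it maximizes, for the capital $x_0$, the expectation of an $m$-integrable utility $\hat U$, then $\hat U=\alpha+\lambda U$ holds $m$-a.e.\ for some $\alpha\in\mathbb R$ and $\lambda\ge0$.
\end{itemize}
\end{thm}

\begin{lem}\label{l:ver}
The function $U$ of Section 4 satisfies $\E U(\tau,\xi)\le\E[Y_\tau\xi]$ for every plan with $\tau>0$.
\end{lem}

\pf We may assume that $\eta=U^-(\tau,\xi)+2Y_\tau\xi$ is integrable, so $\tau\in I$. Since $v(\tau,Y_\tau)\ge U(\tau,\xi)-Y_\tau\xi\ge-\eta$, it suffices to show $\E v(\tau,Y_\tau)\le0$. If $T_m\in I$, this is \eqref{opt}.

Otherwise let $A_j=\{Y_s\ge Y_{s_j}/2\text{ for }s_j\le s\le T\}$. This event is independent of $\G_{s_j}$ and has probability at least $p=\P(\min_{s\le T}Y_s\ge1/2)>0$. On $A_j\cap\{\tau>s_j\}$,
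\[
v(s_j,Y_{s_j})\ge v(\tau,Y_{s_j})\ge U(\tau,\xi)-Y_{s_j}\xi\ge-\eta .
\]
Using \eqref{opt} at $\tau\wedge s_j$, we get
\[
\E[v(\tau,Y_\tau);\tau\le s_j]\le\E[v^-(s_j,Y_{s_j});\tau>s_j]\le p^{-1}\E[\eta;\tau>s_j]\to0 .
\]
Fatou's lemma completes the proof. \qed

\noindent{\bf Proof of Theorem \ref{t:util}:} (1) If \eqref{rat} holds, any strategy with exit law $m$ has $\hat x_0\ge\int U\,dm=x_0$. Conversely, let the strategy be efficient. By \eqref{fk}, $f_k(t,x)\le x$ and $\limsup_kf_k\le U\le x$ on $I\times[0,\infty)$. Since $\int x\,dm<\infty$, Fatou's lemma gives $\int U\,dm\ge x_0$. With Lemma \ref{l:ver}, this proves \eqref{rat}.

(2) By dominated convergence $(f_k-U)^+\to0$ in $L^1(m)$. The means converge, so $f_k\to U$ in $L^1(m)$. Step 4 of Theorem \ref{t:dual} then gives $N_{\rho_j}\ge\E[U(\tau,X_\tau)|\F_{\rho_j}]$, with equality because the means agree. If $U(\tau,X_\tau)$ were constant, so would be $N$, and by \eqref{N} so would be $X$. Hence $U(\tau,X_\tau)$ is not constant.

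Consider the vector space of predictable $h$ for which $\int_0^T|h|^2dt$ and $\sup_t|\int_0^th'dW|$ are bounded. For $g\in L^1(m)$ put
\[
\Lambda_g(h)=\E\Big[g(\tau,X_\tau)\int_0^Th'dW\Big].
\]
Then $\Lambda_g=0$ only if $g$ is $m$-a.e.\ constant. To see this, take for $h$ the suitably stopped integrand of the martingale $\E[g(\tau,X_\tau)|\F_t]$.

Let $\mathcal E^\varepsilon=\exp(\varepsilon\int_0^Th'dW-\frac{\varepsilon^2}{2}\int_0^T|h|^2dt)$. Under $\mathcal E^\varepsilon d\P$, the process $B-(\varepsilon/a)\int\theta'h\,dt$ is a Brownian motion. With it, $(\tau,X_\tau)$ is a plan of cost
\[
k(\varepsilon)=\E\Big[\mathcal E^\varepsilon\,Y_\tau X_\tau\exp\Big(\varepsilon\int_0^\tau\theta'h\,dt\Big)\Big].
\]
By Lemma \ref{l:ver}, $\E[\mathcal E^\varepsilon U(\tau,X_\tau)]\le k(\varepsilon)$, with equality at $\varepsilon=0$. Both sides are differentiable, so $k'(0)=\Lambda_U(h)$.

If $\Lambda_U(h)<0$, the plan costs less than $x_0$ for small $\varepsilon>0$. By Lemma \ref{l:pure} a strategy produces its law at that cost, and the surplus can be kept in the bank. Optimality for $\hat U$ then gives $\Lambda_{\hat U}(h)\le0$. Since $\Lambda_U\ne0$, this implication forces $\Lambda_{\hat U}=\lambda\Lambda_U$ for some $\lambda\ge0$. Thus $\hat U-\lambda U$ is $m$-a.e.\ constant. \qed

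Now let $\Phi$ be real-valued on the laws of price at most $x_0$. Call it \textit{strictly monotone} if, within this set, adding a positive constant to the exit wealth strictly increases it.

\begin{thm}\label{t:gen}
Let $\Phi$ be strictly monotone.
\begin{itemize}
\item[(1)] Every optimal strategy of problem \eqref{orig} is efficient. Hence it has the form \eqref{X}--\eqref{pi}, and it satisfies \eqref{rat} if $\E X_\tau<\infty$.
\item[(2)] Suppose also that $\Phi$ is weakly upper semicontinuous and that exits are restricted to $\tau\ge t_0$, with $t_0\in(0,T]$. Then an optimal strategy exists, and (1) remains true.
\end{itemize}
\end{thm}

\pf (1) If an exit law $m$ has $C(m)<x_0$, follow an efficient strategy for $m$ and keep $x_0-C(m)$ in the bank. This increases $\Phi$ and leaves the law of $\tau$ unchanged.

(2) For $0<q<1$, H\"older's inequality gives
\begin{equation}\label{mom}
\E\xi^q\le(\E[Y_\tau\xi])^q\Big(\E\sup_{t\le T}Y_t^{-q/(1-q)}\Big)^{1-q}.
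\end{equation}
So the laws on $[t_0,T]\times[0,\infty)$ of price at most $x_0$ are tight. By Lemma \ref{l:comp} they form a compact set, on which $\Phi$ has a maximizer. Its price is $x_0$ by strict monotonicity, and Theorem \ref{t:exist} supplies the strategy. \qed

\noindent{\bf Remark:} Let $\zeta=e^{-r\tau}(e^{r\tau}X_\tau+K)^\gamma/\gamma$, and consider the rank-dependent criterion
\[
\Phi=\int_0^\infty\psi(\P(\zeta>z))\,dz .
\]
Assume that $\psi$ is continuous and strictly increasing, with $0\le\psi(p)\le Lp^\beta$ for some constants $L$ and $\beta>\gamma$. By \eqref{mom}, the integrand is at most a constant times $\min(1,z^{-q\beta/\gamma})$, which is integrable for $q$ near $1$. So $\Phi$ is continuous and strictly monotone, and Theorem \ref{t:gen} applies. No concavity of $\psi$ is needed. The choice $\psi(p)=p$ is the criterion of Jian-Li-Yi (2014).

\medskip
\noindent{\bf Financial meanings:} Suppose a manager cares only about when she leaves and with how much, and prefers more money. If she acts optimally, she holds a nonnegative position in the fund $\Sigma^{-1}\mu$, and its size depends only on the date and the current value of $Y$. If her exit wealth has finite mean, her choices cannot be told apart from those of a risk-averse expected utility maximizer.

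\section{Concluding remark}

In the Black--Scholes market, the dual transformation produces every efficient trade-off between a positive exit time and exit wealth. The key step is that the dual value functions are convex in the state and monotone in time. This makes them compact without any regularity of the prescribed law, and the same two properties give the feedback formulas and uniqueness.

Two points are left open. We prove \eqref{rat} only when the exit wealth has finite mean, although \eqref{contact} and \eqref{X}--\eqref{N} hold without that condition. We also make no claim on the smoothness of $v$ or of $b_\pm$.

\end{document}
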